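# On the Convergence of the Factorized Distribution Algorithm Beyond Proportional Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Mühlenbein proved that the infinite-population factorized distribution algorithm (FDA) with an exact factorization converges globally under proportional selection. They asked whether this also holds under truncation or tournament selection. We show that: 1) for truncation selection the answer is no, since for every truncation ratio there is a continuous additively decomposable function on a cube for which the FDA, started uniformly, converges to a suboptimal value; 2) under both schemes the FDA converges globally on every finite search space and, from the uniform distribution, for a residual set of continuous additively decomposable functions; and 3) it converges globally for all such functions whenever the selection weights are positive, monotone, and sufficiently steep in a cumulative sense. Pure tournament selection on an arbitrary continuous function remains open.**

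***Index Terms*—Convergence, factorized distribution algorithm (FDA), tournament selection, truncation selection.**

## I. Introduction

An estimation of distribution algorithm selects good points from its population, fits a probability model to them, and samples the next population from that model. The FDA [2] is designed for additively decomposable functions (ADFs). It keeps only those marginals of the selected points that correspond to the subfunctions. Its new population is therefore not distributed like the parents, and selection alone does not explain its convergence.

Mühlenbein and Mahnig [3] analyzed the FDA on separable functions. Zhang and Mühlenbein [1, Th. 6] proved global convergence under proportional selection for continuous ADFs with overlaps, and left truncation and tournament selection open. Zhang studied the stability of fixed points under 2-tournament selection on discrete problems [5], and proved convergence under truncation selection for a class of ADFs [4]. We know [4] only from its abstract, which does not specify the class, so we claim no priority for the truncation case of Theorem 2. For Markov decision processes, the analog of proportional selection was shown to converge in [6] and [7]. Dambreville [8] observed that quantile selection can prefer a risky decision to a better safe one when the objective contains external noise.

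This paper extends the theorem of [1] to a broad class of selection schemes and answers its question negatively for truncation selection. The counterexample also uses a preference for risk. Its objective is deterministic, however, so the algorithm itself has to maintain the randomness forever.

Section II describes the model. Section III proves the convergence theorems, Section IV gives the counterexample, and Section V concludes.

## II. Model of the FDA With Infinite Populations

We maximize

$$f(x)=\sum_{i=1}^m f_i(x_{d_i}),\qquad x\in D,$$

where $D$ is a closed hypercube or a product of finite sets, the $f_i$ are continuous, and the $d_i$ cover $\{1,\dots,n\}$. Let $G^*=\max f$ and $a_i=d_i\cap\bigcup_{l>i}d_l$.

We assume that for each $i<m$, $a_i$ is contained in some $d_l$ with $l>i$. The canonical forms of [1] have this property. Choosing one such $l$ as the parent of $i$ gives a tree. A set with $a_i=d_i$ can be merged with its parent, so we assume $a_i\ne d_i$. Dynamic programming from the leaves gives continuous *regrets* $r_i$ with

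$$G^*-f(x)=\sum_i r_i(x_{d_i}),\qquad \min_{x_{d_i\setminus a_i}}r_i(x_{d_i})=0\ \text{ for every }x_{a_i}.\tag{1}$$

### A. The Iteration

Let $p_t$ be the density of generation $t$, $P_t$ its law, and $E(t)$ its mean fitness. For a nondecreasing weight function $w_t\ge0$, the FDA is

$$p_t^s(x)\propto w_t(f(x))\,p_t(x),\qquad p_{t+1}(x)=\prod_i p_t^s(x_{d_i}\mid x_{a_i}).\tag{2}$$

The densities $p_{t+1}$ and $p^s_t$ have the same marginal on every $d_i$ [1, Lemma 3]. Hence $E(t+1)$ is the mean fitness of the parents, and $E(t)$ is nondecreasing. The FDA *converges globally* if $E(t)\to G^*$.

### B. Selection Schemes

Proportional selection has $w_t(r)=r$, with $f>0$. In a rank-based scheme, $w_t(r)$ is the mean of a function $\varphi$ over the possibly degenerate interval $[P_t(f<r),P_t(f\le r)]$. Tournaments of size $K\ge2$ have $\varphi(v)=Kv^{K-1}$. Truncation with ratio $\alpha\in(0,1)$ has $\varphi=\alpha^{-1}1_{[1-\alpha,1]}$. These are the models of [1], extended to all $K$ and with ties broken at random.

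## III. Convergence of the FDA

For positive weights and $0<\epsilon\le G^*-\min f$, define

$$\gamma_t(\epsilon)=\inf_{\min f\le r\le G^*-\epsilon}\log\frac{w_t(r+\epsilon)}{w_t(r)},\qquad \Gamma_t(\epsilon)=\sum_{s<t}\gamma_s(\epsilon).$$

*Theorem 1:* Let $p_0$ be positive and continuous, and let each $w_t$ be positive and nondecreasing on $[\min f,G^*]$. If $\Gamma_t(\epsilon)/\log t\to\infty$ for every such $\epsilon$, then

$$P_t(f<G^*-3m\epsilon)\le C_\epsilon e^{-\Gamma_t(\epsilon)}$$

with $C_\epsilon$ independent of $t$. In particular, the FDA converges globally.

*Proof:* As in [1], we work upward from the leaves. We show by induction on $i$ that, for every $\epsilon$,

$$P_t(r_i>3\epsilon\mid x_{a_i})\le C_\epsilon e^{-\Gamma_t(\epsilon)}$$

uniformly in $x_{a_i}$. By (1), this suffices.

Given $x_{d_i}$, the regrets of the proper descendants of $i$ sum to more than $\epsilon$ with probability at most $\beta_t=Ce^{-\Gamma_t(\epsilon/(3m))}$. This sequence is summable. Choose $t_0\ge1$ with $\beta_t\le1/2$ for $t\ge t_0$. The density $p_{t_0}$ lies between positive constants. So, by (1) and uniform continuity, $P_{t_0}(r_i\le\epsilon\mid x_{a_i})$ is uniformly positive.

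Fix an $x_{a_i}$ for which $r_i>3\epsilon$ is possible. The sum $R$ of the regrets outside the subtree of $i$ is conditionally independent of that subtree. Let $V$ be the conditional mean of $w_t(G^*-R-2\epsilon)$.

A value of $x_{d_i}$ with $r_i\le\epsilon$ has mean weight at least $(1-\beta_t)V$. A value with $r_i>3\epsilon$ has mean weight at most $e^{-\gamma_t(\epsilon)}V$. The odds of the second event against the first are thus multiplied by at most $e^{-\gamma_t(\epsilon)}/(1-\beta_t)$. Since $\prod_{t\ge t_0}(1-\beta_t)>0$, the claim follows. ■

For proportional selection $\Gamma_t$ is linear in $t$, so we recover [1, Th. 6] with an exponential tail bound.

The theorem also covers mixed schemes. Suppose that $f>0$, that a fraction $\nu_t>0$ of the parents is chosen proportionally, and that the rest is chosen by truncation or tournament. Then $\gamma_t(\epsilon)\ge c\,\epsilon\nu_t$ for a constant $c>0$. Thus even a vanishing fraction gives global convergence, provided that $t\nu_t\to\infty$.

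For pure rank-based selection we need a different argument.

*Theorem 2:* If $D$ is finite and $p_0$ is positive, then the FDA converges globally under truncation selection and under $K$-tournament selection.

*Proof:* Suppose that $G=\lim E(t)<G^*$. The gain $E(t+1)-E(t)$ is a continuous function of the law of $f$ and vanishes only at point masses. Hence that law tends to the point mass at $G$.

Let $U_t$ and $V_t$ be the means of $(f-G)^+$ and $(G-f)^+$ under $p_t$, and let $U^s_t,V^s_t$ be those under $p^s_t$. Then

$$U_t\le U^s_t\le V^s_t,\qquad V_{t+1}-U_{t+1}=V^s_t-U^s_t.\tag{3}$$

**Case A:** Truncation. Eventually $V_t^s=0$, so $U_t=0$. This is impossible, because by (2) an optimal point always has positive probability.

**Case B:** Tournament. Here $V^s_t=O(V_t^K)$. By (3), $U_t=O(V_t^K)$ and $V_{t+1}=O(V_t^K+V_{t+1}^K)$. Since $V_t\to0$, there is $c>0$ such that

$$P_t(f=G^*)\le\exp(-cK^t)\quad\text{for large }t.\tag{4}$$

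Every value $e$ of $x_{d_i}$ or $x_{a_i}$ satisfies $p_{t+1}(e)\ge p_t(e)^K$. Therefore $-K^{-t}\log p_t(e)$ decreases to a limit $I(e)$. By (2), the corresponding limit $I(x)$ exists for every point, and

$$I(x)=\sum_iI_i(x_{d_i}),\qquad I_i(x_{d_i})=I(x_{d_i})-I(x_{a_i}).$$

For each $x_{a_i}$, the minimum of $I_i$ is zero. Put $J(r)=\min\{I(x):f(x)\le r\}$. Since $w_t(r)$ is within a factor $K$ of $P_t(f\le r)^{K-1}$,

$$KI(e)=\min_{x:\,x_{d_i}=e}\,[I(x)+(K-1)J(f(x))].$$

Consequently, if $x$ minimizes $I$ subject to $x_{d_i}=e$, then $I(x)\le J(f(x))$.

We show by induction on $i$ that $r_i(e)=0$ implies $I_i(e)=0$. Extend $e$ with zero regrets inside the subtree of $i$, and so as to minimize the remaining terms of $I$ outside it. By induction, the resulting point $x$ minimizes $I$ subject to $x_{d_i}=e$.

Keeping $x_{a_i}$ fixed, change $x$ inside the subtree to a point $x'$ whose terms $I_l$ there are all zero. Then $f(x')\le f(x)$, so

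$$I(x)\le J(f(x))\le I(x')=I(x)-I_i(e).$$

This proves the claim. Every optimal point therefore has $I=0$, which contradicts (4). ■

*Theorem 3:* Let $D$ be a hypercube and $p_0$ uniform. Fix the sets $d_i$, and fix either a truncation ratio or a tournament size. Then the continuous tuples $(f_1,\dots,f_m)$ for which the FDA converges globally contain a dense $G_\delta$ set in the supremum norm.

*Proof:* Let $O_\epsilon$ be the set of tuples with $E(t)>G^*-\epsilon$ for some $t$. Since $E(t)$ is monotone, Baire's theorem reduces the claim to showing that $O_\epsilon$ has dense interior. We may assume that $1\in d_1\setminus a_1$.

Given $(f_i)$ and a small $\epsilon'$, approximate each $f_i$ within $\epsilon'$ by a step function on a common grid. We can arrange that their sum $\hat f$ takes distinct values on distinct cells. Let $g=\hat f+\kappa x_1$, where $\kappa>0$ is so small that $|\kappa x_1|\le\epsilon'$ and the order of the cells is unchanged.

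When the FDA runs on $g$, its densities depend only on the cell and on $x_1$, because $x_1$ occurs in no $a_i$. Hence the cell probabilities follow the finite FDA for $\hat f$. By Theorem 2, $E(T)>\sup g-3\epsilon'$ for some $T$.

Now let uniformly bounded functions $g'$ tend to $g$ in $L^1$. We claim that their iterates $p'_t$ tend to $p_t$ in $L^1$ for each $t$. Assume this for $t$. The law of $g$ has no atoms, so both ends of the rank interval of $g'(x)$ converge in $P_t$-probability to the rank of $g(x)$. This rank is uniformly distributed, and $\varphi$ is bounded and continuous almost everywhere. So the selected densities converge in $L^1$. Attaching the conditional factors in (2) one at a time gives the claim for $t+1$.

Choose continuous subfunctions within $3\epsilon'$ of the $f_i$ whose sum is sufficiently close to $g$ in $L^1$. Throughout a neighborhood of this tuple, $E(T)>G^*-O(m\epsilon')$. For small $\epsilon'$ the neighborhood lies in $O_\epsilon$. ■

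## IV. Failure of the FDA Under Truncation Selection

For truncation selection, the exceptional set in Theorem 3 can be nonempty.

*Theorem 4:* There are $n$ and sets $d_1,\dots,d_m$, in the canonical form of [1], with the following property. For every $\alpha\in(0,1)$ there is a positive continuous ADF on $[0,1]^n$ for which the FDA with uniform $p_0$ and truncation ratio $\alpha$ has $\lim E(t)<G^*$. No ties have to be broken at the truncation thresholds.

The idea is as follows. A leaf variable stays suboptimal if nearly all points passing through its parent survive or die regardless of the leaf. We supply such points, called *guards*. A permanent guard is fitter than the limit and would take over the population. We make it die at a controlled rate by means of *switches*, which turn from harmless to costly at prescribed times. Switches are built from suboptimal leaves of a smaller scale, which need guards in turn. At any time this chain ends in temporary guards, which the rising threshold removes later.

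### A. The Objective Function

Put $M=400$, $L=6M$, $N=8L$, and $h_k=L^{-k}$. Let $Q$ be an integer that is sufficiently large in terms of $\alpha$. Constants in $O(\cdot)$ are absolute. Put $T_0=0$, $T_k=Q^{3k+3}$ for $k\ge1$, and

$$\eta_k=Q^{-2k},\quad \rho_k=e^{-Q^{4k+7}},\quad \theta_k=e^{-T_{k+6}^3},\quad \epsilon_t=2^{-t}/Q.$$

We use repeatedly that $\rho_k\le e^{-QT_{k+1}}$, $\rho_{k+1}\le\rho_k^Q$, and $\theta_k\le\rho_{k+3}^Q$. For $k\ge1$ we also have $\eta_kT_k=Q^{k+3}$ and $\rho_k=e^{-Q\eta_kT_k^2}$. *Phase* $j$ consists of the times $T_j\le t<T_{j+1}$.

The variables form a tree. The root $z$ has two *sides*, numbered modulo 2, each with $M$ children of type $u$. Each $u$ has $N$ children of type $c$, each $c$ has one child $b$, and each $b$ has one child $y\in[0,1]$.

A set $d_i$, called a *clique*, consists of the root with its children on one side, or of another variable with all its children. Listed from the leaves upward, the cliques are in canonical form. A tuple of values of the children in a clique is an *option* of the parent.

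For now, each of $z,u,c,b$ ranges over a star with the path metric. The star consists of segments, called *spikes*, glued at a common end $o$. There is one spike for each of the following symbols.

| Type | Scale 0 | Scale $k\ge1$ |
|---|---|---|
| $z$ | $*$ | $\mathsf B_k,\mathsf C_k,\mathsf U_k,\mathsf B'_k,\mathsf C'_k$ |
| $u$ | $\circ$ | $\mathsf p_k,\mathsf q_k,\mathsf u_k,\mathsf v_k$ |
| $c$ | $\circ$ | $\mathsf r_k,\mathsf c_k$ |
| $b$ | $\circ$ | $\mathsf b_k$ |

A spike of scale $k$ has length $40h_{k-2}$. The *depth* $\xi$ of a point is its distance from the tip. The *head* of a spike is its outer half for $*,\mathsf u_k,\mathsf v_k,\mathsf b_k$. For the other symbols the head is the tip, which we denote by the symbol itself. Points outside the heads are *stray*.

A *switch* of scale $k$ is a point in the head of $\mathsf u_k$ or $\mathsf v_k$. The option $(\circ,\dots,\circ)$ is *blank*. We write $[x]$ for any option with $x$ in one position and $\circ$ elsewhere. Statements about heads, strays, and $\circ$ ignore the variables $y$.

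The following tuples are *legal*. Where no side is named for a root, both sides are meant.

| Parent | Option | Price |
|---|---|---|
| head of $*$, $\circ,\mathsf B_k,\mathsf C_k,\mathsf p_k,\mathsf q_k,\mathsf r_k$ | blank | $0$ |
| $\mathsf B_k,\mathsf C_k,\mathsf p_k,\mathsf q_k$ | $[\mathsf p_k],[\mathsf q_k],[\mathsf r_k],[\mathsf c_k]$, respectively | $0$ |
| $\mathsf r_k$ | any point in the head of $\mathsf b_k$ | $0$ |
| $\mathsf c_k$ | tip of $\mathsf b_k$ | $0$ |
| $\mathsf c_k$ | blank | $h_k$ |
| switch $u$ of scale $k$ | $(\mathsf c_k,\dots,\mathsf c_k)$, called *risky* | $0$ |
| switch $u$ of scale $k$ | blank | $\min(\xi(u),6h_k)$ |
| $\mathsf U_k$, side $k$ | $[u]$, with $u$ a switch of scale $k$ | $0$ |
| $\mathsf U_k$, side $k+1$ | blank | $0$ |
| $\mathsf B'_k$ ($\mathsf C'_k$), side $k$ | as for $\mathsf B_k$ ($\mathsf C_k$) | $0$ |
| $\mathsf B'_k$ ($\mathsf C'_k$), side $k+1$ | $M$ points on $\mathsf u_{k+1}$ ($\mathsf v_{k+1}$) of depths $\xi_i\le6h_{k+1}$ | $h_k-\sum\xi_i$ |

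There is also a *root term*, which depends only on $z$ and can be added to either root clique. Its legal values are the head points. Its price is $\xi$ on the head of $*$, and

$$h_k,\quad 4h_k,\quad 0,\quad -3h_k,\quad -2h_k\qquad\text{at}\qquad \mathsf B_k,\quad\mathsf C_k,\quad\mathsf U_k,\quad\mathsf B'_k,\quad\mathsf C'_k.$$

We include limits of legal tuples, giving $o$ scale $\infty$.

Following McShane's extension formula [9], the *cost* of a tuple is the minimum, over legal tuples, of price plus $\ell_1$ distance. A chosen minimizer *reads* each variable as a head point or as $o$. A legal tuple costs exactly its price, since prices are 1-Lipschitz in the depths and changing a symbol costs more than it saves.

The clique $(b,y)$ costs $0$ if $b$ is on the spike of $\circ$. On the spike of $\mathsf b_k$ it costs $g_k(y)\min(2h_k,\operatorname{dist}(b,o))$. Here $g_k$ is $0$ on $[0,1-2\eta_k]$, is $1$ on $[1-\eta_k,1]$, and is linear in between.

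Let $\Phi$ be the total cost. We shall maximize $-\Phi$. The function $\Phi$ is continuous, and only its root term can be negative. Taking $z=\mathsf B'_1$, legal switches, and $\circ$ elsewhere shows that

$$\min\Phi\le-2h_1.\tag{5}$$

### B. The Initial Distribution

Initially the variables are independent and each $y$ is uniform. The other laws, all denoted by $\lambda$, will be absolutely continuous apart from atoms at tips.

Under any such law, the atoms of $\Phi$ lie in one fixed countable compact set $Z$. Indeed, fix a product of spikes. Where some $g_k(y)$ lies in $(0,1)$, $\Phi$ is strictly monotone in that $y$. Elsewhere, $\Phi$ is piecewise affine in the depths, and its constant terms are sums of a bounded number of terms $\pm h_k$, $k\ge-2$. Let $Z$ be the set of these sums.

Choose disjoint nondegenerate closed intervals $J_0>J_1>\cdots$ that avoid $Z$, with $J_t\subset(5h_j,6h_j)$ in phase $j$. Give the heads the following masses.

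| $\mathsf B_k,\mathsf p_k$ | $\mathsf C_k,\mathsf U_k,\mathsf r_k$ | $\mathsf q_k$ | $\mathsf c_k$ | $\mathsf u_k,\mathsf v_k$ | $\mathsf B'_k$ | $\mathsf C'_k$ | $\mathsf b_k$ |
|---|---|---|---|---|---|---|---|
| $\rho_k$ | $\rho_k^2$ | $\rho_k^3$ | $\rho_k^5$ | $\rho_k^6$ | $\rho_{k+1}^{6N}$ | $\rho_{k+1}^{6N+1}$ | $e^{-\eta_kT_k}$ |

Choose $\lambda$ with full support and with the following further properties.

- Half the mass of the head of $\mathsf b_k$ is at its tip.
- The strays have total mass at most $\theta_0$. The set $\Theta_k$ of strays within $10h_{k-1}$ of the heads has mass at most $\theta_k$. This is possible because every stray other than $o$ has positive distance from the heads.
- Switches of scale $k$ and depth above $6h_k$ have mass at most $\theta_k$.
- For scale $k$ put $\omega_s=e^{-N\eta_ks/30}$. For $s>T_k$ and $\delta\in J_{s-1}$, the points of depth at most $\delta$ on $\mathsf u_k$ have mass between one and two times $\rho_k^6\prod_{T_k<i\le s}\omega_i$. The same holds on $\mathsf v_k$ with $\omega_i^2$ in place of $\omega_i$.
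- The remaining mass is on $\circ$ or on the head of $*$. The points of depth at most $\delta$ on $*$ have mass $H(\delta)$, which equals $\alpha^{t+5/4}$ at the left end of $J_t$ and $\alpha^{t+3/4}$ at its right end.

### C. Evolution With Prescribed Thresholds

Fix any $\delta_t\in J_t$. A point *survives* generation $t$ if $\Phi\le\delta_t$. Let $\mu_0$ be the initial law. Let $\mu_{t+1}$ be the factorized measure with the same clique marginals as the restriction of $\mu_t$ to the survivors. We do not normalize it.

All densities are taken with respect to the initial law. Thus clique densities start at 1 and never increase.

*Lemma 5:* Let $t$ be in phase $j$. Take the root term and a family of cliques that contains all cliques above each of its members. Suppose that their total cost is at most $\delta_t$, and that the root term reads $z$ with scale $k_0$. Then the following hold for the variables involved.

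a) Each is within $\delta_t+3h_{k_0}$ of its readings, and within $\delta_t$ unless $z$ is read as a primed symbol.

b) A variable that is read with scale at most $j+2$, or lies on the outer half of a spike of such a scale, lies on the spike of each of its readings.

c) If $k\le j$ and some variable lies on a spike of scale at least $k$, then all strays lie in $\Theta_k$.

*Proof:* The only negative prices belong to primed roots. So the bounds in a) hold even for the sum of all the distances.

The outer half of a spike of scale $k$ is at distance at least $20h_{k-2}$ from every other spike. If $k_0\ge j$, the distances sum to at most $9h_j$, which gives b).

If $k_0<j$, descend from the root. Legal tuples produce only scales $0$, $k_0$, and $k_0+1$, and a change of symbol would cost more than $9h_{k_0}$. Thus b) holds, and all variables lie on spikes of scale at most $k_0+1$.

Under the hypothesis of c) we therefore have $k_0\ge k-1$, and a) applies. ■

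Consider a clique whose parent has value $x$. A *context* is an assignment of all variables except the children in this clique and their descendants. Its *allowance* is $\delta_t$ minus the cost of the terms it determines. The *inflow* at $x$ consists of the contexts with nonnegative allowance, weighted by $\mu_t$. Given $x$, the context is independent of the remaining variables.

Let $\pi_t(e\mid x)$ be the conditional density of an option $e$. Let $A_t(x,e)$ be its survival probability when the context is drawn from the inflow. The update multiplies $\pi_t$ by $A_t$ and normalizes. Hence, for any atom $e^*$,

$$\pi_{t+1}(e\mid x)\ge A_t(x,e)\,\pi_t(e\mid x),\qquad \pi_{t+1}(e\mid x)\le\Big[\lambda(e^*)\prod_{s\le t}A_s(x,e^*)\Big]^{-1}.\tag{6}$$

For a switch $u$ of scale $k$, let $\tau(u)\ge T_k$ be the first time, possibly infinite, at which its blank option costs more than the threshold.

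*Lemma 6:* The following hold under $\mu_t$ for all $t\ge0$ and $k\ge1$. Parts b)–d) concern side $k$.

a) At a parent $\circ$ of type $u$ or $c$, the blank option has probability at least $1-\epsilon_t$.

b) At each $b$ in the head of $\mathsf b_k$, the event $g_k(y)=1$ has probability at least $\eta_k/2$.

c) If $t\ge T_k$, the child of $\mathsf c_k$ lies on the spike of $\mathsf b_k$ with probability at most $e^{-\eta_kt/4}$.

d) At a switch $u$ of scale $k$, the blank option has probability at least $1-\epsilon_t$ if $t\le\tau(u)$. The risky option has probability at least $1-e^{-N\eta_kt}$ if $t>\tau(u)$.

*Proof:* The statements hold at time 0. We assume them up to time $t$ and prove them at time $t+1$.

**Step 1) Parents for which blank is cheapest.** Call $x$ *plain* for a clique if it lies on the outer half of a spike whose head has the blank option at price 0. Then no option of $x$ is cheaper than blank.

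More generally, let $x$ be any parent with a blank option, and let $e$ cost at least as much as blank. Let $I_s(x)$ be the density of contexts whose allowance covers the cost of blank. Let $\ell_s(x,e)$ be the density of points that have such a context, use $e$, and are rejected. By a), the ratio $R_s=\pi_s(e\mid x)/\pi_s(\text{blank}\mid x)$ satisfies

$$R_{s+1}\le(1+O(\epsilon_s))\Big(R_s-\frac{\ell_s(x,e)}{2I_s(x)}\Big).$$

Since $R_0=1$,

$$\pi_s(e\mid x)\le2\quad(s\le t+1),\qquad \sum_{s\le t}\frac{\ell_s(x,e)}{I_s(x)}\le3.\tag{7}$$

At a plain parent, blank therefore has probability $1-O(1/Q)$.

At a plain root tip of scale $k$, blank even has probability at least $1-\epsilon_s$ for $s\le T_{k+1}$. This is clear for $s=0$. Otherwise let $s-1$ be in phase $j\le k$. By Lemma 5, a nonblank option that survived generation $s-1$ contains a point of $\Theta_j$ or a head point of scale at least $\max(j,1)$. By (7), such options have probability $O(\rho_j)\le\epsilon_s$. The same bound holds at all times in the head of $*$, by Lemma 5a).

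**Step 2) Temporary guards.** Let $s\le t$ be in phase $j$. Let $x$ be a head point of type $u$, $c$, or $b$ and of scale $k\ge\max(j,1)$. If $x$ is a switch, assume that it is on side $k$ and that $k>j$. We define its *route* from the root as follows.

- If $k\le j+2$, take the initial part, ending at $x$, of $(\mathsf B_k,\mathsf p_k,\mathsf r_k,b)$, $(\mathsf C_k,\mathsf q_k,\mathsf c_k)$, or $(\mathsf U_k,u)$.
- If $k\ge j+3$, take the part of $(\mathsf B_{j+3},\mathsf p_{j+3},\mathsf r_{j+3})$ above the type of $x$, followed by $x$. The last clique then costs at most $80h_{j+1}$.

The *route context* has these values above $x$ and $\circ$ elsewhere. In the first case its allowance is $\delta_s-h_k$, $\delta_s-4h_k$, or $\delta_s$, respectively. In the second it is at least $4h_j$. In every case it covers the blank option of $x$ or, for type $b$, every value of $y$.

We claim that the route context forms a fraction $1-O(\epsilon_s)$ of the inflow at $x$. We use induction on $s$ and then on the distance from the root. By (6), the claim at earlier times implies that blank has probability $1-O(1/Q)$ at these points of type $u$ or $c$.

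Let $\kappa$ be the product of the $\lambda$-masses of the route points above $x$. The route context has density at least $\kappa e^{-O(s+1)}$, for the following reasons.

- A root $\mathsf B$ or $\mathsf C$ on the route has kept at least half its mass in each earlier generation, by Step 1.
- Each option on such a route has conditional density at least $4^{-s}$, by (6). Indeed, at each earlier time at least half of its parent's inflow was the parent's route context at that time (for the root, $\circ$ throughout the other side). In that context the option survived with probability at least $1/2$.
- The tuple $(\mathsf U_k,[u])$ has kept at least half its density in each generation, by d) and Step 1.

Now consider inflow that has a different tuple in the clique directly above $x$. Put $\rho=\rho_{\min(k,j+3)}$. By Lemma 5, tuples with a stray contribute density $O(\theta_j)$.

If $k\le j+2$, the only other possibilities are a primed root as parent, a switch above $\mathsf c_k$, and $\mathsf c_k$ above $b$. These parents have masses at most $\rho^{6N}$, $2\rho^6$, and $\rho^5$. The corresponding values of $\kappa$ are at least $\rho^2$, $\rho^5$, and $\rho^4$.

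If $k\ge j+3$, the parent has scale at least $j+3$ or is a primed root of scale $j+2$. Each sibling is $\circ$ or has scale at least $j+3$. For types $u,c,b$, the tuples off the route thus contribute $O(\rho^2),O(\rho^3),O(\rho^5)$, while $\kappa=\rho,\rho^2,\rho^4$.

In all cases the contribution is $O(\kappa\rho)$. This is at most $\epsilon_s$ times the density of the route context, because $\rho\le e^{-Q(s+1)}$.

The remaining inflow has the correct tuple, but a different context at the parent or a value other than $\circ$ below a sibling. Its fraction is $O(\epsilon_s)$ by induction, Step 1, and a). This proves the claim.

We draw three conclusions from the claim and (6).

1. Up to time $T_{k+1}$, part b) holds with the bound $(1-O(1/Q))\eta_k$.
2. Up to time $T_k$, every option of a switch of scale $k$ has density at most 2. The last argument of Step 1 then gives d) up to that time.
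3. At time $T_k$, the odds of the spike of $\mathsf b_k$ against blank at $\mathsf c_k$ are at most $4e^{-\eta_kT_k}$.

In phase $k$, the route context of $\mathsf c_k$ has allowance in $[h_k,2h_k)$. By Lemma 5, a surviving child of $\mathsf c_k$ on the spike of $\mathsf b_k$ lies in its head. So by b), each generation multiplies these odds by at most

$$\frac{1-\eta_k/2+O(\eta_k^2)}{1-O(\eta_k^2)}\le e^{-\eta_k/4}.\tag{8}$$

This gives c) up to time $T_{k+1}$.

**Step 3) Decay of the roots that use switches.** Let $T_k\le s\le t$. The cost below $\mathsf c_k$ is at least $h_k$ unless its child is on the spike of $\mathsf b_k$. Also $Nh_k/2=4h_{k-1}$. By c), the risky option therefore leads to a cost below $4h_{k-1}$ with probability at most $2^Ne^{-N\eta_ks/8}$.

With d), it follows that for $s>\tau(u)$ the cost below a switch $u$ is less than $4h_{k-1}$ with probability at most $\omega_s^3$. Under the roots $\mathsf U_k,\mathsf B'_{k-1},\mathsf C'_{k-1}$, and strays on their spikes, this event is necessary for survival.

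For either switch symbol of scale $k$, define over its head

$$\Lambda_s=\lambda\{u:\tau(u)\ge s\},\qquad W_s=\int\prod_{\tau(u)<i\le s}\omega_i^3\,d\lambda(u).$$

We have $W_{T_k}=\Lambda_{T_k}$. For $s>T_k$, we have $W_s\le\Lambda_s+\omega_s^3W_{s-1}$ and $\Lambda_{s-1}\le2\omega_s^{-2}\Lambda_s$. Hence

$$W_s\le(1+4\omega_s)\Lambda_s\le\rho_k^4e^{-N\eta_ks^2/60}.\tag{9}$$

Given a tuple in a root clique, the subtrees of its switches are independent. So the density of the tuple after generation $s$ is at most the product of their integrands in $W_s$.

By Lemma 5, a survivor whose root is read as $\mathsf B'_{k-1}$ or $\mathsf C'_{k-1}$ has $M$ switches of the corresponding symbol. A survivor whose root is read as $\mathsf U_k$ has a switch or a stray in $\Theta_j$, where $j$ is the current phase. Consequently,

$$\mu_s\{\text{survivors with root read as }\mathsf U_k,\mathsf B'_{k-1},\text{ or }\mathsf C'_{k-1}\}\le e^{-\eta_k(s+1)^2}\tag{10}$$

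whenever $s\ge T_{k+1}-1$.

**Step 4) Proof of d) for $t\ge T_k$.** Write $\rho=\rho_k$ and $\eta=\eta_k$. A continuation of cost zero survives in every context of the inflow. By (6), the event $g_k(y)=0$ thus always has probability at least $1-2\eta$ at the tip of $\mathsf b_k$. At $\mathsf c_k$, that tip has probability at least $\frac12e^{-\eta T_k}(1-2\eta)^s$ at time $s$.

So for all $s\le t$, the cost below $\mathsf c_k$ is zero with probability at least $e^{-4\eta t}$. By (6) again, the risky option of a switch $u$ has probability at least $\rho^{5N}e^{-4N\eta ts}$.

In generation $s$, the density of $(\mathsf U_k,[u])$ is therefore multiplied by at least

$$\tfrac12\ \ (s<\tau(u)),\qquad \tfrac12\rho^{5N}e^{-4N\eta t(s+1)}\ \ (s=\tau(u)),\qquad \tfrac14e^{-4N\eta t}\ \ (s>\tau(u)).$$

At time $t+1$, the density at $u$ is thus at least $\rho^{5N+2}e^{-5N\eta t^2}$. If $t<\tau(u)$, it is at least $\rho^22^{-t-2}$.

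By Step 3, survivors through $u$ whose root is read as a primed symbol have density $O(\rho^{6N})W_t^{M-1}$. All other survivors through $u$ have root read as $\mathsf U_k$. Their option is blank or risky, or contains a stray in $\Theta_j$, where $j$ is the phase of $t$. By (9), the primed roots and the strays together contribute at most

$$\rho^{6N}e^{-6N\eta t^2}.\tag{11}$$

If $t\ge\tau(u)$, blank is rejected under $\mathsf U_k$. The options other than risky then have probability at most $\rho^{N-2}e^{-N\eta t^2}\le e^{-N\eta(t+1)}$ at time $t+1$.

Now let $t<\tau(u)$. The density at $u$ of points using the risky option is at most $\rho^{5N}$ at time $T_k$. Each generation $s\ge T_k$ multiplies it by at most $\omega_s^3$ and adds at most (11), with $s$ in place of $t$. So it is at most $2\rho^{5N}8^{T_k-t-1}$ at time $t+1$. Dividing this and (11) by $\rho^22^{-t-2}$ gives d).

**Step 5) Permanent guards.** We prove b) and c) for $t\ge T=T_{k+1}$. Let $T\le s\le t$, and let $S$ be $\mathsf B'_k$ or $\mathsf C'_k$. In this step $\Lambda_s,W_s,\omega_s$ refer to the switch symbol of scale $k+1$ used by $S$. Put

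$$\sigma_s=\lambda(S)\Lambda_s^M,\qquad \zeta_s=e^{-\eta_{k+1}s}.$$

Then $\zeta_s$ bounds $\epsilon_s$, $\omega_s$, and $e^{-\eta_ks/4}$, and $\sum_{s\ge T}\zeta_s\le\eta_k^3$.

We work on side $k$, where the route is now $(S,\mathsf p_k,\mathsf r_k,b)$, with $b$ in the head of $\mathsf b_k$, or $(S,\mathsf q_k,\mathsf c_k)$. A context of $S$ is *good* if side $k+1$ carries a legal option whose switches all have $\tau\ge s$, with $\circ$ everywhere below them. A context of a later route point is good if it extends a good context of $S$ along the route and has $\circ$ elsewhere. Good contexts have allowance $2h_k+\delta_s$ for $\mathsf B'_k$, and $h_k+\delta_s$ for $\mathsf C'_k$.

We maintain two bounds by induction on $s$:

- (i) each legal tuple of $S$ on side $k+1$ with all $\tau\ge s$ has density at least $1/2$;
- (ii) each option on the route has conditional density at least $4^{-T}/2$.

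At time $T$, the densities in (i) are $1-O(1/Q)$, by Step 1, a), and d). Those in (ii) are at least $4^{-T}$. Below the root this was shown in Step 2. At the root it follows from (6), because the option and its continuation cost zero with probability at least $1/2$.

*The inflow.* The roots $\mathsf B_k$ and $\mathsf C_k$ now cost more than $\delta_s$. By Step 3, the inflow at $S$, or at a stray read as $S$, has density at most $W_s^M\le2\Lambda_s^M$.

At $S$, good contexts have density at least $\Lambda_s^M/4$, by (i). The rest of the inflow there has density $O(\zeta_s)\Lambda_s^M$, by (9), a), and d). This includes switches of depth above $6h_{k+1}$, which have $\tau=T$ and mass at most $\theta_{k+1}$.

By (ii), the good inflow has mass at least $\sigma_s\rho_k^9$ at each tip on the route. It has density at least $\sigma_s\rho_k^9$ at each $b$.

By Lemma 5, the only inflow on the outer halves of $\mathsf p_k,\mathsf q_k,\mathsf r_k,\mathsf c_k$ whose root is not read as $S$ comes from switches into $\mathsf c_k$. By (10), its mass is at most $e^{-\eta_ks^2}$. This is at most $\zeta_s\sigma_s\rho_k^9$, because $\sigma_s\rho_k^9\ge e^{-O(\eta_ks^2/Q)}$. By (7), the inflow whose root is read as $S$ has density $O(\sigma_s)$ at all these points.

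At a tip of type $u$ or $c$ on the route, the inflow therefore has three parts:

- good contexts;
- contexts with a stray in a clique of the route, of mass $O(\theta_k\sigma_s/\lambda(S))$;
- a remainder of $O(\zeta_s)$ times the good mass.

*The losses.* Take a tip $x$ of type $z$, $u$, or $c$ on the route, a context in its inflow, and its next route option. At $\mathsf r_k$ we take the tip of $\mathsf b_k$ as this option. Discard the remainder just described. Also discard the events that, below $x$, a parent $\circ$ has a nonblank option or $\mathsf c_k$ has a child on the spike of $\mathsf b_k$. The discarded events have conditional probability $O(\zeta_s)$.

Every option of positive density survived generation $s-1$. By Lemma 5, each remaining option at a route tip is therefore legal or contains a stray in $\Theta_k$. If no stray occurs, the point survives. So consider the first stray, from the root downward, of a rejected point.

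If that stray is $z$, then $z$ is plain and the point is counted by $\ell_s(z,e)$. Otherwise the stray is in an option $e$ of a tip $x'\in\{S,\mathsf p_k,\mathsf q_k,\mathsf r_k,\mathsf c_k\}$. This option costs at least as much as blank. For $\mathsf c_k$ this holds because the child is on the spike of $\circ$. The context of $x'$ covers blank, because either it is good, or $x'$ is a plain tip above $x$. So the point is counted by $\ell_s(x',e)$.

Let $\mathcal L_s$ be the total mass counted in these ways. Integrating (7) over the strays and using the inflow bounds gives

$$\sum_{T\le s\le t}\mathcal L_s/\sigma_s=O(\theta_k/\lambda(S)).$$

Each route option considered is rejected with probability at most $O(\zeta_s)+\mathcal L_s/(\sigma_s\rho_k^9)$. These bounds sum to $O(\eta_k^3)$. The same argument applies to a good context of $S$ with its option drawn from $\pi_s$. Together with a) and d), this maintains (i). By (6), it also maintains (ii) for tips.

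For the other points $b$, let $\psi_s$ be the fraction of the inflow at $\mathsf r_k$ with allowance below $2h_k$. By b), the tip of $\mathsf b_k$ is rejected there with probability at least $\psi_s\eta_k/2$. Hence $\sum\psi_s=O(\eta_k^2)$. Every $b$ in the head is rejected there with probability at most $\psi_s$, so (ii) holds for it too.

*Proof of c).* The inflow at $\mathsf c_k$ is good except for a fraction $O(\eta_k^3)$. Good contexts have allowance in $[h_k,2h_k)$. Thus (8) continues to hold.

*Proof of b).* Fix $b$ in the head of $\mathsf b_k$, and let $S=\mathsf B'_k$. By (6), it suffices to bound the sum over $s$ of the fractions of its inflow with allowance below $2h_k$. By Lemma 5, there are three kinds of parent.

1. The parent $\mathsf r_k$ contributes at most $\sum\psi_s$.

2. A stray parent $c$ read as $\mathsf r_k$ is plain. By b), these parents contribute density at most $(2/\eta_k)\int\ell_s(c,b)\,d\lambda(c)$, integrated over a subset of $\Theta_k$. By (7) and $I_s(c)=O(\sigma_s)$, their fractions sum to $O(\theta_k\eta_k^{-1}\rho_k^{-9})$.

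3. For a parent $c$ read as $\mathsf c_k$, the tip of $\mathsf b_k$ is a cheapest option, and its leaf costs zero with probability at least $1-2\eta_k$. Hence $\pi_s(b\mid c)\le2e^{\eta_kT_k}(1-2\eta_k)^{-s}\le e^s$. By the inflow bounds for $\mathsf C'_k$, the inflow at these parents has mass $O(\sigma_s\rho_{k+1}\prod_{T<i\le s}\omega_i)$. Their fractions therefore sum to $O(e^T\rho_{k+1}\rho_k^{-9})$.

The total is $O(\eta_k^2)$. With the bound at time $T$ from Step 2, this proves b).

**Step 6) Proof of a).** Let $t$ be in phase $j$. By Step 1 and a), a root on $*$ of depth at most $\delta_t$ has density $1-O(1/Q)$ at time $t+1$. Deeper roots in that head are rejected.

Any other survivor is covered by (10) for some $k<j$, or its root is one of the following: a tip of scale at least $\max(j,1)$, a primed tip of scale $j-1$, or a point of $\Theta_j$. Therefore

$$\mu_{t+1}\{z\notin\text{head of }*\}\le O(\rho_j)+\sum_{1\le k<j}e^{-\eta_k(t+1)^2}\le\epsilon_{t+1}^2\alpha^{t+2}.\tag{12}$$

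Survivors with $\circ$ everywhere below the root have mass at least $\alpha^{t+5/4}/2$. A survivor with a nonblank option at a parent $\circ$ is counted in (12) or has a stray from $\Theta_j$ in that option. Dividing these masses gives a), and the induction is complete. ■

### D. Proof of Theorem 4

By Step 6, the total mass of $\mu_{t+1}$ is $(1+O(1/Q))H(\delta_t)$. It is thus below $\alpha^{t+1}$ at the left end of $J_t$ and above $\alpha^{t+1}$ at the right end. It is continuous in $\delta_t$, because $\mu_t\ll\mu_0$ and $J_t$ avoids $Z$.

We can therefore choose the $\delta_t$ successively so that this mass is exactly $\alpha^{t+1}$. Then $\alpha^{-t}\mu_t$ is the FDA for $-\Phi$ with truncation ratio $\alpha$, and no threshold carries an atom.

We have $\Phi\ge0$ whenever $z$ is in the head of $*$. By (12), the limiting mean of $-\Phi$ is at most 0. By (5), its maximum is at least $2h_1$.

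It remains to pass to a cube. Each star has finite total length, so it is the image of an interval under a continuous path that runs up and down every spike. Lift $\lambda$ to a measure of full support on that interval. Its quantile function is continuous. Composing gives a continuous surjection $\chi$ from $[0,1]$ onto the star that carries the uniform law to $\lambda$.

Apply these maps coordinatewise and put $f=C-\Phi\circ\chi$, with $C$ large enough to make $f$ positive. The densities of the FDA for $f$ are the pullbacks of those above. Hence $\lim E(t)\le G^*-2h_1$. ■

### E. Discussions

*1) The Example:* Any two subfunctions share at most one variable, and the FDA uses the exact factorization. The dimension is fixed but large, and we have not tried to reduce it. We prove only that $f$ is continuous, so the example does not decide the question for smooth functions.

*2) The Hypotheses:* Theorem 4 shows that monotonicity of the weights alone is not enough in Theorem 1. For truncation selection, it also shows that Theorem 2 does not extend to hypercubes, and that Theorem 3 cannot in general be extended to all tuples.

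## V. Conclusion

An exact factorization and an infinite population do not guarantee that the FDA with truncation selection optimizes a continuous ADF. On the positive side, truncation and tournament selection succeed on finite spaces and, from a uniform start, on a residual set of continuous ADFs. Either scheme succeeds on every positive continuous ADF if a fraction $\nu_t>0$ of the parents is selected proportionally, with $t\nu_t\to\infty$. We have not determined whether pure tournament selection can fail on a continuous ADF, or whether truncation selection can fail on a smooth one.
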